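# A CHARACTERIZATION OF MULTICATEGORY FISHER-CONSISTENT LOSSES

Claude

*Autonomous unpublished manuscript*

Zou, Zhu and Hastie (2008) proved that a loss with positive second derivative and negative slope at the origin is Fisher-consistent for every number of classes. In this paper we determine all lower semicontinuous losses with this property, assuming no convexity, monotonicity or differentiability. The main finding is that convexity is necessary: the loss must be strictly convex up to the point where it reaches its infimum. Differentiability is needed only at nonnegative margins. For a loss that never reaches its infimum, Fisher consistency for three classes already implies Fisher consistency for any number of classes. We also find the exact numbers of classes for which a given convex loss is Fisher-consistent, and we examine how the results depend on ties among the class probabilities.

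**1. Introduction.** A margin-based classifier minimizes a surrogate risk, and Fisher consistency guarantees that the population minimizer gives the Bayes rule [Lin (2004)]. With two classes the requirement is weak. A convex loss gives the Bayes rule exactly when it has a negative derivative at the origin [Bartlett, Jordan and McAuliffe (2006)]. There are also bounded nonconvex losses whose population minimizer is unique and has the correct sign [Masnadi-Shirazi and Vasconcelos (2008)].

Zou, Zhu and Hastie (2008), henceforth ZZH, extended the notion to $m$ classes through margin vectors. Their definition asks for a unique population minimizer whose largest coordinate identifies the most probable class. Their main theorem states that $\phi'(0)<0$ and $\phi''>0$ are sufficient for every $m$.

Later work has widened the sufficient conditions. In the equivalent angle-based parametrization, Zhang and Liu (2014) showed that minimizers select the correct class whenever $\phi'$ exists and is negative; uniqueness is not part of that conclusion. Yang, Guo and Chang (2020) gave a cost-sensitive version for convex losses. Neykov, Liu and Cai (2016) obtained nonconvex Fisher-consistent losses by adapting the constraint on the margins to the loss. General criteria for the related property of classification calibration are due to Zhang (2004) and Tewari and Bartlett (2007), and Wang and Scott (2024) gave sufficient conditions for a large family of losses. To our knowledge, none of these works determines which losses satisfy the definition of ZZH, or whether they have to be convex.

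We answer both questions. That uniqueness of minimizers can force convexity is a familiar theme in convex analysis, where one minimizes linear tilts of a function [Volle and Hiriart-Urruty (2012), Ruf and Schmidt (2022)]. Here the perturbations are class weights, and the conclusion is false for two classes. Moreover, the risk need not have bounded level sets. The main step of our proof is to show that the minimizer nevertheless moves continuously along a suitable line of weights.

Section 2 recalls the definitions. Section 3 gives the characterization and applies it to particular losses. Section 4 studies ties. All proofs are in the Appendix.

**2. Review of margin vectors and Fisher consistency.** A loss is a function $\phi:\mathbb R\to[0,\infty)$. A *margin vector* is a vector $f\in\mathbb R^m$ with $\sum_j f_j=0$. For conditional class probabilities $p=(p_1,\dots,p_m)$, the risk of $f$ is

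$$R(p,f)=\sum_{j=1}^m p_j\phi(f_j).$$

Minimizers are always taken over margin vectors. They do not change when $p$ is rescaled, so we allow unnormalized weights when convenient.

DEFINITION 1 (ZZH). The loss $\phi$ is *Fisher-consistent for $m$ classes* if, for every $p$ with positive entries, $R(p,\cdot)$ has exactly one minimizer $\hat f=\hat f(p)$ and

$$\arg\max_j\hat f_j=\arg\max_j p_j. \tag{2.1}$$

It is *universally Fisher-consistent* if this holds for all $m\ge2$.

REMARK 1. Positivity of $p$ is implicit in the proofs of ZZH, and it cannot be dropped for any loss. If $m\geq 3$ and $p=(2/3,1/3,0,\dots,0)$, the constraint places no restriction on $(f_1,f_2)$. A minimizer therefore has $\phi(f_1)=\phi(f_2)=\inf\phi$. Exchanging $f_1$ and $f_2$ gives a minimizer too, and the two cannot both satisfy (2.1). Tewari and Bartlett (2007) pointed out the resulting inconsistency for the exponential loss.

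REMARK 2. We read (2.1) as an equality of sets, so $p$ may have ties. In their theorems ZZH assume that the most probable class is unique. We treat that convention in Section 4.

**3. Necessary and sufficient conditions.** For a lower semicontinuous loss, define

$$\tau=\inf\{t\ge0:\phi(t)=\inf\phi\},$$

with $\tau=\infty$ if the set is empty. Thus $\tau=\infty$ for the exponential and logit losses, and $\tau=1$ for the least squares and squared hinge losses. We use two conditions.

(A) $\tau>0$, and $\phi(t)\to\inf\phi$ as $t\uparrow\tau$.

(B) $\phi$ is differentiable at every point of $[0,\tau)$, and $\phi'(t)\to0$ as $t\uparrow\tau$.

THEOREM 1. *For a lower semicontinuous loss $\phi$, the following statements are equivalent.*

(i) *$\phi$ is universally Fisher-consistent.*

(ii) *$\phi$ is Fisher-consistent for infinitely many values of $m$.*

(iii) *$\phi$ satisfies* (A) *and* (B) *and is strictly convex on $(-\infty,\tau)$.*

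*Suppose they hold. If $\phi$ is differentiable on $(-\infty,\tau)$, then*

$$p_j=\frac{1/\phi'(\hat f_j)}{\sum_{k=1}^m1/\phi'(\hat f_k)}. \tag{3.1}$$

*Otherwise, for some $m$, two different probability vectors have the same minimizer, and no inversion formula exists.*

Theorem 1 rests on a result for a fixed number of classes. For $m\ge3$ put

$$J_m=\Big(-\frac{m-2}{2}\,\tau,\ \tau\Big),$$

which is the whole line when $\tau=\infty$.

THEOREM 2. *Let $m\ge3$ and let $\phi$ be lower semicontinuous.*

(a) *If $\phi$ is Fisher-consistent for $m$ classes, then it satisfies* (A) *and is strictly convex on $J_m$.*

(b) *Suppose that $\tau=\infty$, or that $\phi$ is convex on $(-\infty,\tau)$. Then $\phi$ is Fisher-consistent for $m$ classes if and only if it satisfies* (A) *and* (B) *and is strictly convex on $J_m$.*

In particular, when $\tau=\infty$, a single $m\ge3$ decides all the others. For example, a strictly decreasing lower semicontinuous loss is Fisher-consistent for three classes if and only if it is strictly convex on $\mathbb R$ and differentiable at every $t\geq0$. It is then universally Fisher-consistent.

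REMARK 3. Suppose the constraint is replaced by $\sum_jh(f_j)=0$, where $h$ is an increasing homeomorphism of $\mathbb R$. The substitution $g_j=h(f_j)$ shows that both theorems apply to $\phi\circ h^{-1}$. So every lower semicontinuous loss that is universally Fisher-consistent under such a constraint is a reparametrization of a loss satisfying (iii).

We now look at several families of losses.

3.1. *Nonsmooth and nonconvex losses.* Every loss covered by Theorem 1 of ZZH satisfies (iii). So does $(1-t)_+^q$ for each $q>1$. When $\tau<\infty$, the values to the right of $\tau$ play no role, provided they do not fall below $\phi(\tau)$.

The loss $e^{-t}+(-1-t)_+$ has a corner at $-1$. It is universally Fisher-consistent, but its minimizers do not determine the class probabilities.

The Savage loss $(1+e^{2t})^{-2}$ of Masnadi-Shirazi and Vasconcelos (2008) is Fisher-consistent for $m=2$, with $\hat f_1=\frac12\log(p_1/p_2)$. Hence Theorem 2 does not extend to two classes. By the same theorem, neither this loss nor any other bounded, strictly decreasing, continuous loss is Fisher-consistent for any $m\ge3$.

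3.2. *Linearized losses and the modified Huber loss.* ZZH also consider the loss $\zeta$ obtained from one of their smooth losses by following its tangent line to the left of a point $t_2<0$, and keeping it constant to the right of its minimizer $t_1\le\infty$. Here $\tau=t_1$. For finite $t_2$ and $m\geq3$, Theorem 2(b) shows that $\zeta$ is Fisher-consistent exactly when

$$t_1<\infty\qquad\text{and}\qquad m\le 2+2|t_2|/t_1 .$$

This also shows that the interval $J_m$ in Theorem 2(a) cannot be enlarged.

The modified Huber loss equals $-4t$ for $t\le-1$ and $(1-t)_+^2$ for $t\geq-1$. It is therefore Fisher-consistent for three and four classes, but not for five or more. For instance, if $p\propto(16,8,8,1,1)$, every vector $(7/8,3/4,3/4,a,b)$ with $a,b\le-1$ and $a+b=-19/8$ is a minimizer. These vectors all select the correct class, so only uniqueness fails. Theorem 2 of ZZH asserts universal Fisher consistency of $\zeta$. Its proof assumes that the least probable class is unique, and the example shows that this assumption is needed.

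3.3. *Irregular losses.* The one regularity assumption in Theorem 1 cannot be omitted.

PROPOSITION 1. *There is a universally Fisher-consistent loss that is discontinuous at $0$, and so does not satisfy* (iii).

**4. The role of ties.** For losses of the usual shape, the necessity of convexity does not depend on ties for the most probable class.

THEOREM 3. *Let $\phi$ be lower semicontinuous and nonincreasing on $(-\infty,\tau)$. Impose Definition 1 only on those $p$ that have a unique largest entry. Then the equivalences of Theorem 1 remain true, and so does Theorem 2 for $m\ge4$. For $m=3$, there is a strictly decreasing nonconvex loss that satisfies this weaker definition.*

Ties for the least probable class do matter. If they are excluded, the linear tail of Section 3.2 can even be replaced by a concave one.

THEOREM 4. *Let $\phi$ be a continuously differentiable loss with $\phi'<0$ and $\phi(t)\to\infty$ as $t\to-\infty$. Suppose that $u=-\log(-\phi')$ is convex and strictly increasing on $[0,\infty)$, and concave and nonincreasing on $(-\infty,0]$. Then, for every $m\ge2$ and every positive $p$ with a unique smallest entry, the minimizer is unique, orders the classes exactly as $p$ does, and satisfies* (3.1).

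An example is the loss equal to $e^{-t}$ for $t\ge0$ and to $1+\log(1-t)$ for $t<0$. It grows only logarithmically as the margin tends to $-\infty$.

**5. Conclusion.** Among lower semicontinuous losses, the sufficient condition of ZZH can be replaced by a necessary and sufficient one, and strict convexity up to $\tau$ is part of it. For fixed $m\geq3$ our criterion is exact when $\tau=\infty$ or when the loss is convex on $(-\infty,\tau)$. In the remaining fixed-$m$ case we have proved only the necessary condition of Theorem 2(a). All the results concern Definition 1, which includes uniqueness. Requiring only that minimizers select the correct class admits more losses.

## APPENDIX: PROOFS

Except in the proof of Proposition 1, $\phi$ is lower semicontinuous, and we subtract a constant so that $\inf\phi=0$. Then $\phi>0$ on $[0,\tau)$, and $\phi(\tau)=0$ if $\tau<\infty$.

Let $V(p)=\inf_fR(p,f)$. This function is finite and concave on the positive orthant, hence continuous there. By lower semicontinuity, the minimizers have a *closed graph*: if $f^n$ is a minimizer for $p^n$, $p^n\to p$ with $p$ positive, and $f^n\to f$, then $f$ is a minimizer for $p$.

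Given $\varepsilon>0$, choose $b$ with $\phi(b)<\varepsilon$, and give margin $b$ to every class except one of smallest weight. This shows that

$$V(p)\le\varepsilon\sum_jp_j+C_\varepsilon\min_jp_j,\qquad C_\varepsilon=\phi(-(m-1)b). \tag{A.1}$$

Finally, let

$$D=\{t:\ \phi(t+h)+\phi(t-h)>2\phi(t)\text{ for all }h\ne0\}.$$

Part (a) of the first lemma is the standard exchange argument [see, e.g., Zhang (2004)].

LEMMA 1. (a) *If $f$ is a minimizer and $p_i>p_j$, then $\phi(f_i)\le\phi(f_j)$.*

(b) *If $f$ is the unique minimizer and $p_i=p_j$ with $i\ne j$, then $f_i=f_j\in D$.*

(c) *If $D$ contains an open interval $I$, then the restriction of $\phi$ to the closure $\bar I$ is continuous and strictly convex.*

PROOF. Exchanging $f_i$ and $f_j$ gives (a) and the equality in (b). Replacing $(f_i,f_j)$ by $(f_i+h,f_j-h)$ then gives $f_i\in D$.

In (c), $\phi$ is midpoint convex on $\bar I$, so the convexity inequality holds with dyadic weights. Lower semicontinuity extends it to all weights. A lower semicontinuous convex function on a closed interval is continuous there. Since $I\subset D$, $\phi$ is not affine on any subinterval. $\square$

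Suppose now that $\phi$ is Fisher-consistent for some $m\ge3$. By Lemma 1(b), the minimizer for the weights $(w,w,1,\dots,1)$, $w>0$, has the form

$$(t(w),t(w),a(w),\dots,a(w)),\qquad a(w)=-\frac{2t(w)}{m-2},\qquad t(w)\in D .$$

By (2.1), $t(w)$ has the sign of $w-1$. Write $V(w)=2w\phi(t(w))+(m-2)\phi(a(w))$ for the minimal risk.

LEMMA 2. *The function $t(w)$ is continuous and nondecreasing on $(0,\infty)$.*

PROOF. *Step 1.* If one vector is a minimizer for two values of $w$, it is a minimizer for all intermediate values, because the risk is affine in $w$. So the level sets of $t$ are intervals. By the intermediate value theorem, $t$ is then monotone on every interval on which it is continuous.

Let $E$ be the set of points of $(0,\infty)$ near which $t$ is unbounded. It is closed in $(0,\infty)$. Since the graph of $t$ is closed, $t$ is continuous, and hence monotone, on each component of $(0,\infty)\setminus E$.

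*Step 2.* Let $w_0\in(0,\infty)$ be an endpoint of such a component. We claim that $t(w)\to t(w_0)$ as $w\to w_0$ within the component. The limit exists in $[-\infty,\infty]$, and by the closed graph it suffices to show that it is finite. Note that $\phi(t(w))\le V(w)/(2w)$ stays bounded near $w_0$.

Suppose that $t(w)\to-\infty$. By continuity, $D$ contains a half-line $(-\infty,t_0)$ on which $\phi$ is bounded. By Lemma 1(c), $\phi$ is strictly convex there. It is therefore strictly increasing there, with a finite limit $B$ at $-\infty$. As $t(w)<0$, we have $w<1$, and Lemma 1(a) gives $\phi(a(w))\le\phi(t(w))$. Since $a(w)$ runs through a right half-line, $\limsup_{s\to\infty}\phi(s)\le B$. Fix $s<t_0$ and let $h\to\infty$ in $\phi(s+h)+\phi(s-h)>2\phi(s)$. We get $B\ge\phi(s)$, which contradicts $\phi(s)>B$.

Suppose that $t(w)\to+\infty$. In the same way, $D$ contains a half-line $(t_0,\infty)$ on which $\phi$ is strictly decreasing. For any real $s$ and any $r>\max(s,t_0)$,

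$$\phi(s)>2\phi(r)-\phi(2r-s)>\phi(r).$$

Hence $\phi>0$ everywhere and $\phi(r)\to\inf\phi=0$ as $r\to\infty$. Fix $w'>w_0$. Evaluating the risk for $w'$ at the minimizer for $w$ gives

$$V(w')\le V(w)+2(w'-w)\phi(t(w))\longrightarrow V(w_0).$$

Evaluating the risk for $w_0$ at the minimizer for $w'$ gives

$$V(w_0)\le V(w')-2(w'-w_0)\phi(t(w'))<V(w').$$

This contradiction proves the claim.

*Step 3.* Suppose that $E\neq\emptyset$. The sets $\{w:|t(w)|\le N\}$, $N=1,2,\dots$, are closed in $(0,\infty)$ and cover the locally compact space $E$. By Baire's theorem, there are an $N$ and an open interval $U$ meeting $E$ such that $|t|\le N$ on $E\cap U$. Take $w_0\in E\cap U$.

If $E\cap U$ contains a point $w_1>w_0$, then each $w\in[w_0,w_1]$ lies either in $E$ or in a component whose endpoints belong to $E\cap U$. By Steps 1 and 2, $|t|\le N$ on $[w_0,w_1]$. If there is no such point, then $w_0$ is the left endpoint of a component, and Step 2 shows that $t$ is bounded just to the right of $w_0$.

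The same argument applies on the left. So $t$ is bounded near $w_0$, contrary to $w_0\in E$. Thus $E$ is empty, and $t$ is continuous and monotone. Its sign shows that it is nondecreasing. $\square$

The next lemma settles the convex case.

LEMMA 3. *Suppose that* (A) *holds and $\phi$ is convex on $(-\infty,\tau)$. For $m\ge3$, $\phi$ is Fisher-consistent if and only if* (B) *holds and $\phi$ is strictly convex on $J_m$. For $m\ge4$, necessity uses only weights with a unique largest entry. For $m=2$,* (B) *and strict convexity on $(-\infty,\tau)$ are sufficient.*

PROOF. Let $\psi=\phi$ on $(-\infty,\tau)$ and $\psi=0$ on $[\tau,\infty)$. By (A), $\psi$ is convex and nonincreasing. Its subgradients at points $t<\tau$ are negative, so it tends to $\infty$ at $-\infty$. Also $\psi\le\phi$, with equality for $t\le\tau$. Condition (B) says exactly that $\psi$ is differentiable at every $t\ge0$.

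The $\psi$-risk is convex and has bounded level sets among margin vectors, so it has minimizers. By the Lagrange multiplier rule, they are the margin vectors $f$ such that, for some $\lambda$,

$$-\lambda/p_j\in\partial\psi(f_j),\qquad j=1,\dots,m. \tag{A.2}$$

Since $\psi\le\phi$, we obtain the following fact.

$(*)$ If $f$ is a margin vector with all $f_j\le\tau$, and $s_j\in\partial\psi(f_j)$ are negative, then $f$ minimizes the $\phi$-risk for the weights $p_j=-1/s_j$.

*Sufficiency.* Let $f$ satisfy (A.2). Some coordinate is nonpositive, so $\lambda>0$. As $\partial\psi=\{0\}$ on $[\tau,\infty)$, every $f_j$ is less than $\tau$. It follows that the $\phi$-risk and the $\psi$-risk have the same minimum and the same minimizers.

Suppose that $f\ne g$ are two minimizers. They differ in at least two coordinates. In each such coordinate $j$, $\psi$ must be affine between $f_j$ and $g_j$. This is impossible if $\phi$ is strictly convex on $(-\infty,\tau)$, which covers the cases $m=2$ and $\tau=\infty$. In the remaining case, two coordinates of $(f+g)/2$ lie outside $J_m$, and so are at most $-(m-2)\tau/2$. The other $m-2$ coordinates are less than $\tau$. The sum is then negative, a contradiction. So the minimizer $\hat f$ is unique.

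If $p_i=p_j$, then $\hat f_i=\hat f_j$ by Lemma 1(b). If $p_i>p_j$, then $\hat f_i\ge\hat f_j$ by (A.2) and the monotonicity of $\partial\psi$. If $\hat f_i=\hat f_j\ge0$, then differentiability and (A.2) give $p_i=p_j$. Since $\max_j\hat f_j\ge0$, these three facts prove (2.1).

*Necessity.* Suppose that $\psi$ is not differentiable at some $t\ge0$, so that $t\le\tau$. Choose $s_2<s_1<0$ in $\partial\psi(t)$, and let $f=(t,t,a,\dots,a)$ with $a=-2t/(m-2)$. For $j\ge3$, let $s_j$ be the left derivative of $\psi$ at $a$. Since $a\le t$, we have $s_j\le s_2$. By $(*)$, $f$ is a minimizer for weights with $p_1>p_2\ge p_j$ for all $j\geq3$. But $f_1=f_2$, which violates (2.1). Hence (B) holds.

Next suppose that $\psi$ is affine near some $t\in J_m$. Because $-2t<(m-2)\tau$, there is a margin vector $f=(t,t,f_3,\dots,f_m)$ with all coordinates less than $\tau$. By $(*)$, it is a minimizer for some weights with $p_1=p_2$. So is $(t+h,t-h,f_3,\dots,f_m)$ for small $h$, which violates uniqueness.

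If $m\ge4$, take $f_3=b$ and $f_4=\dots=f_m=-(2t+b)/(m-3)$, and let $b\uparrow\tau$. Then $\psi'(b)\to0$ by (B), while the other coordinates eventually stay below a fixed number less than $\tau$. So $p_3$ is the unique largest weight when $b$ is close enough to $\tau$. $\square$

PROOF OF THEOREM 2. (a) By Lemma 2, the range of $t(w)$ is an interval with interior $(-\rho,\sigma)$, where $0<\rho,\sigma\le\infty$. It lies in $D$. By Lemma 1(c), $\phi$ is continuous and strictly convex on its closure. Since $\varepsilon$ is arbitrary in (A.1),

$$\phi(t(w))\to0\quad\text{as }w\to\infty,\qquad\qquad \phi(a(w))\to0\quad\text{as }w\to0 .$$

The first limit gives $\phi(s)\to0$ as $s\uparrow\sigma$. A nonnegative strictly convex function with this property is strictly decreasing and positive on $(-\rho,\sigma)$. Also $\phi(\sigma)=0$ if $\sigma<\infty$. Thus $\sigma=\tau$, and (A) holds.

As $w\to0$, we have $a(w)\to2\rho/(m-2)$. Since $\phi$ is continuous and positive on $[0,\tau)$, the second limit forces $2\rho/(m-2)\ge\tau$. Hence $J_m\subset(-\rho,\sigma)$.

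(b) By part (a), each side of the asserted equivalence implies (A) and strict convexity on $J_m$. Under either hypothesis of (b), $\phi$ is then convex on $(-\infty,\tau)$, and Lemma 3 applies. $\square$

PROOF OF THEOREM 1. Clearly (i) implies (ii). Assume (ii). The intervals $J_m$ increase to $(-\infty,\tau)$, so Theorem 2(a) gives (A) and strict convexity on $(-\infty,\tau)$. Lemma 3 then gives (B). The same lemma shows that (iii) implies (i).

Suppose that $\phi$ is differentiable on $(-\infty,\tau)$. Then (A.2) reads $p_j=-\lambda/\phi'(\hat f_j)$, and normalizing gives (3.1).

Otherwise $\phi$ has a corner at some $t<0$. Choose $m$ with $-t/(m-1)<\tau$, and apply $(*)$ to the margin vector with $f_1=t$ and all other coordinates equal. Varying $s_1$ in $\partial\psi(t)$, with the other $s_j$ fixed, gives nonproportional weights with the same minimizer. $\square$

PROOF OF PROPOSITION 1. The *type* of a positive weight vector consists of its distinct values $w_1>\dots>w_r$, up to a common factor, together with the rational proportions $\pi_1,\dots,\pi_r$ in which they occur. There are continuum many types.

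Fix a basis of $\mathbb R$ over $\mathbb Q$ consisting of positive numbers. Assign to each type basis elements $x_1>\dots>x_{r-1}$, using no element twice, and define $x_r$ by $\sum_i\pi_ix_i=0$. Call all the numbers $x_i$ obtained in this way *special*. The type with $r=1$ makes $0$ special.

For $k\ge1$, let $\psi_k(t)=(1-t)_+^{1+1/k}$. By Theorem 1 and (A.2), its unique minimizer gives each class of weight $w_i$ the margin

$$g_i^k=1-\frac{w_i^{-k}}{\sum_l\pi_lw_l^{-k}},\qquad |g_i^k|\le1/\pi_i .$$

Let $L_k:\mathbb R\to\mathbb R$ be the $\mathbb Q$-linear map with $L_kx_i=g_i^k$ for every type and every $i<r$, and with value zero at unused basis elements. Then $L_kx_r=g_r^k$ as well, and $\sup_k|L_kt|<\infty$ for each $t$. Define the finite loss

$$\phi(t)=I(t\text{ is not special})+\sum_{k\ge1}2^{-k}\psi_k(L_kt).$$

Given $p$, let $f$ give margin $x_i$ to each class of weight $w_i$. This is a margin vector ordered like $p$. Each $L_k$ maps margin vectors to margin vectors, so $f$ minimizes the risk of every term of $\phi$ separately. Any minimizer $f'$ must therefore have special coordinates, with $L_kf'_j=L_kf_j$ for all $j$ and $k$. Now the numbers

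$$\frac1{1-L_kx_i}=\sum_l\pi_l(w_i/w_l)^k,\qquad k\ge1,$$

are the moments of a finitely supported distribution, which determines both the type and the index $i$. So $f'=f$, and $\phi$ is universally Fisher-consistent.

Finally, let $x$ be a basis element. At most two of its rational multiples other than $0$ are special. Hence $\phi(x/n)\to2$ as $n\to\infty$, whereas $\phi(0)=1$. $\square$

PROOF OF THEOREM 3. Let $m\ge4$, and assume the weaker definition. It suffices to prove (A) and strict convexity on $J_m$. The remaining assertions about Theorems 1 and 2 then follow from Lemma 3, as before.

We have $\tau>0$, since otherwise the zero vector would be a minimizer for every $p$. Consider the convex set

$$P=\{p\text{ positive}:\ p_1>p_j\text{ for all }j\ne1,\ p_2=p_3\}.$$

We first show that $\hat f$ is locally bounded on $P$, and hence continuous by the closed graph.

Suppose that $\tau<\infty$ and that some coordinates of $\hat f$ exceed $\tau$. Lower them to $\tau$, and restore the zero sum by raising other coordinates without passing $\tau$. The risk does not increase, which contradicts uniqueness. So $\hat f_j\le\tau$ for all $j$, and $\hat f$ is bounded.

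Suppose that $\tau=\infty$. Then $\phi$ is positive and nonincreasing, and it tends to $0$ at $+\infty$. Let $B=\lim_{t\to-\infty}\phi(t)\leq\infty$. We claim that $V(p)<B\min_jp_j$ on $P$. This is clear if $B=\infty$. If $B<\infty$, form $p'$ by doubling all weights except one smallest weight. Then $p'$ has a unique largest entry, and

$$V(p)\le R(p,\hat f(p'))<V(p')\le B\min_jp_j .$$

The last inequality follows by sending the margins of the doubled classes to $+\infty$. Now let $p^n\to p$ in $P$. If $\hat f(p^n)$ were unbounded, one coordinate would tend to $-\infty$ along a subsequence. This would give $V(p)\ge B\min_jp_j$, contrary to the claim.

Consequently $\hat f_2(P)$ is an interval, and it lies in $D$ by Lemma 1(b). For each $s<\tau$, the loss is bounded away from zero on $(-\infty,s]$. So any coordinate of $\hat f$ whose loss tends to zero must tend to $\tau$.

Apply (A.1) as $q\to0$. For $p=(2,1,\dots,1,q)$, we get $\hat f_2\to\tau$. For $p=(2,q,q,1,\dots,1)$, we get $\hat f_j\to\tau$ for $j\ne2,3$, and so $\hat f_2\to-(m-2)\tau/2$. Thus $J_m\subset D$. Lemma 1(c) gives strict convexity on $J_m$, and it gives (A) when $\tau<\infty$. When $\tau=\infty$, (A) follows from monotonicity.

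It remains to give the example for $m=3$. Let $\phi(t)=\int_t^\infty e^{-u(s)}\,ds$, where

$$u(s)=\begin{cases}s,&s\le1,\\ (4-s)/3,&1\le s\le2,\\ s-4/3,&s\ge2.\end{cases}$$

This loss is strictly decreasing, and it is strictly concave on $[1,2]$. It tends to $\infty$ at $-\infty$, so minimizers exist.

Let $p_1>p_2\ge p_3$, and let $f$ be a minimizer. Stationarity says that $u(f_j)-\log p_j$ does not depend on $j$. Together with Lemma 1(a), this gives $f_1>f_2$ and $f_1>f_3$, so (2.1) holds. Moreover, $f_3<0$. If $p_2>p_3$, this is because $f_3$ is the smallest coordinate. If $p_2=p_3$, it is because one of $f_2,f_3$ is negative and $u$ takes each negative value only once.

Put $x=f_1+f_2$, so that $u(f_3)=-x$. The function

$$h\mapsto u(x/2+h)-u(x/2-h),\qquad h\geq0,$$

starts at zero. It decreases while both arguments lie in $[1,2]$, and afterwards it has slope at least $2/3$. It therefore takes the positive value $\log(p_1/p_2)$ at exactly one point $h(x)$. The function $h(x)$ is continuous and piecewise linear, and $f_1=x/2+h(x)$, $f_2=x/2-h(x)$.

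Let $\ell(x)=u(x/2-h(x))$. On each linear piece, implicit differentiation gives

$$\ell'(x)=\frac{u'(f_1)u'(f_2)}{u'(f_1)+u'(f_2)}=\pm\frac12,$$

because $f_1$ and $f_2$ cannot both lie in $[1,2]$. The remaining stationarity equation is $\ell(x)+x=\log(p_2/p_3)$. Its left side is strictly increasing, so the minimizer is unique. $\square$

PROOF OF THEOREM 4. Let $p_m$ be the smallest weight, and put $c_j=\log(p_j/p_m)>0$ for $j<m$. A minimizer $f$ exists because $\phi\ge0$ and $\phi$ tends to $\infty$ at $-\infty$. Stationarity says that $p_j\phi'(f_j)$ does not depend on $j$. This gives (3.1) and

$$u(f_j)=u(f_m)+c_j,\qquad j<m .$$

By Lemma 1(a), $f_m$ is the smallest coordinate, so $f_m\le0$. Since $u$ is nonincreasing on $[f_m,0]$, every other coordinate is positive.

Let $v$ be the inverse of the restriction of $u$ to $[0,\infty)$. It is concave and strictly increasing on $[u(0),\infty)$. With $x=-f_m>0$, we have $f_j=v(c_j+u(-x))$ for $j<m$, which proves the assertion about the ordering. The constraint becomes

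$$\sum_{j<m}v\big(c_j+u(-x)\big)-x=0 .$$

The left side is concave on $[0,\infty)$ and positive at $x=0$. It therefore has at most one positive root, and the minimizer is unique. $\square$
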